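# A Short Route from Isotone Regression to Universal Coding in Co-Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Topsøe showed that the universal code for the antitone distributions on a finite co-tree is a normalized isotone regression, and he determined its spectrum. A short, self-contained proof of the full theorem is given.**

***Index Terms*—Universal coding, isotone regression, co-tree, minimax redundancy.**

## I. Introduction

Consider a finite set $\Omega$ of *nodes* with a partial order $\le$. A real function $y$ on $\Omega$ is *isotone* if $y(a)\le y(b)$ whenever $a\le b$, and *antitone* if $-y$ is isotone.

Universal coding asks for the code whose worst redundancy over all antitone probability distributions is least. Isotone regression asks for the isotone function nearest, in the least squares sense, to a given function $y_0$, the *prior*.

For linear orders, the first problem was solved by Ryabko [1] and the second by Ayer et al. [2]. Petersen and Topsøe [3] gave an exact algorithm for the coding problem on co-trees. Topsøe [4], [5] then found that, on a co-tree, the universal code differs by a constant from the isotone regression of an explicit prior. His result [5, Theorem 4.1] is Theorem 4.1 below.

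The proof in [5] is the simplest earlier one that we know of. It decomposes $\Omega$ into the connected sets on which the regression is constant and derives conditions on averages over each set. It then adds up the contributions of these sets, in two separate cases, to verify a Kuhn–Tucker criterion for the code.

Our proof needs neither the summation nor the criterion. It rests on the observation that the worst redundancy of *every* code is unchanged if entropy is replaced by the expectation of the prior (Lemma 3.1). Optimality and uniqueness then follow in two lines from the first-order conditions for least squares (Lemma 2.1).

The ingredients have precedents. Lemma 2.1 is classical, cf. [6, Ch. 1], and the idea that the least squares solution also solves other convex problems is found in Barlow and Brunk [7]. Writing the entropies of finitely many distributions as expectations of one function goes back to Muroga [8]. The decomposition (3), the telescoping sum (5) and the bound (7) all occur in [5].

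All that we use of this is proved below. We assume only three textbook facts:

- A non-empty closed convex set in Euclidean space contains a unique point nearest to any given point.
- Entropy is concave.
- Kullback–Leibler divergence is non-negative, and zero only for equal distributions.

## II. Elements of isotone regression

In this section the partial order and the prior $y_0$ are arbitrary. Put $\langle x,y\rangle=\sum_{a\in\Omega}x(a)y(a)$ and $\|x\|^2=\langle x,x\rangle$. The isotone functions form a closed convex cone, so exactly one of them minimizes $\|y-y_0\|$. This is the *isotone regression* $y^*$ of $y_0$ (with uniform weights). We write $r=y^*-y_0$.

*Lemma 2.1:* We have

$$\langle r,h\rangle\le 0\quad\text{for every antitone } h, \tag{1}$$

$$\langle r,f\circ y^*\rangle=0\quad\text{for every } f:\mathbb R\to\mathbb R. \tag{2}$$

*Proof:* Suppose that $y^*-th$ is isotone for all small $t>0$. For such $t$, minimality gives

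$$0\le\|r-th\|^2-\|r\|^2=-2t\langle r,h\rangle+t^2\|h\|^2,$$

so $\langle r,h\rangle\le0$. The supposition holds when $h$ is antitone, which gives (1). It also holds for $h=\pm f\circ y^*$, since equal values of $y^*$ stay equal and the finitely many strict inequalities survive for small $t$. This gives (2). ∎

## III. Elements of universal coding in co-trees

From here on, $\Omega$ is a *co-tree*: it has a greatest node $\top$, and each node $a\ne\top$ has exactly one immediate successor $a^+$. The nodes $\ge a$ therefore form the chain $a,a^+,\dots,\top$. Let $a^-$ be the set of immediate predecessors of $a$, let $N(a)$ be the number of nodes $\le a$, and let $U_a$ be the uniform distribution on those $N(a)$ nodes.

Denote by $\mathcal P$ the set of antitone distributions. It contains every $U_a$. Each $P\in\mathcal P$ has the unique expansion

$$P=\sum_{a\in\Omega}s_aU_a,\qquad s_a=N(a)\big(P(a)-P(a^+)\big), \tag{3}$$

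where $P(\top^+)$ is read as $0$. Indeed, the first equation says that $P(b)=\sum_{a\ge b}s_a/N(a)$ for all $b$, and taking differences along the chain shows this to be equivalent to the second. The $s_a$ are non-negative, and comparison of total masses shows that they sum to $1$. Thus $\mathcal P$ is the convex hull of the $U_a$.

A *code* is a real function $\rho$ on $\Omega$ for which $e^{-\rho}$ is a probability distribution. With $\mathrm H$ denoting entropy in natural units, its *redundancy* at $P$ and its worst redundancy are

$$\mathrm D(P\|\rho)=\langle\rho,P\rangle-\mathrm H(P),\qquad \mathrm R(\rho)=\max_{P\in\mathcal P}\mathrm D(P\|\rho).$$

The first quantity is the divergence of $P$ from $e^{-\rho}$, so it is positive unless $P=e^{-\rho}$. A code is *universal* if it minimizes $\mathrm R$ among all codes. The *spectrum* $\sigma(\rho)$ of an isotone code is the set of nodes with $s_a>0$ in the expansion (3) of $e^{-\rho}$.

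We now fix the prior used in [5]:

$$y_0(a)=N(a)\ln N(a)-\sum_{b\in a^-}N(b)\ln N(b). \tag{4}$$

*Lemma 3.1:* [Linearization]. For every code $\rho$,

$$\mathrm R(\rho)=\max_{P\in\mathcal P}\,\langle\rho-y_0,P\rangle .$$

*Proof:* Sum (4) over the nodes $\le a$. For $b<a$, the term $N(b)\ln N(b)$ is added at $b$ and subtracted at $b^+$, so only $N(a)\ln N(a)$ remains. Hence

$$\langle y_0,U_a\rangle=\ln N(a)=\mathrm H(U_a). \tag{5}$$

So $\mathrm D(P\|\rho)$ and $\langle\rho-y_0,P\rangle$ agree at every $P=U_a$. Both are convex in $P$, so by (3) each attains its maximum over $\mathcal P$ at one of these points. ∎

## IV. The universal code as a regression

The *components* of $y^*$ are the maximal sets, connected in the Hasse diagram, on which $y^*$ is constant. In other words, they are the subtrees left when all edges $\{a,a^+\}$ with $y^*(a)<y^*(a^+)$ are cut.

*Theorem 4.1:* [Topsøe]. For a finite co-tree $\Omega$, let $y^*$ be the isotone regression, with uniform weights, of the prior (4). Put $Z=\sum_{a\in\Omega}e^{-y^*(a)}$. Then

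$$\kappa^*=y^*+\ln Z$$

is the unique universal code, and $\mathrm R(\kappa^*)=\ln Z$.

A node lies in $\sigma(\kappa^*)$ if and only if it is the greatest node of a component of $y^*$. The node $\top$ and all minimal nodes of $\Omega$ lie in $\sigma(\kappa^*)$.

(In the text of [5] that we used, $Z$ is printed without the minus sign that normalization requires.)

*Proof:* By the choice of $Z$, $\kappa^*$ is a code. The distribution $Q=e^{-\kappa^*}$ belongs to $\mathcal P$. It is a function of $y^*$, so $\langle r,Q\rangle=0$ by (2). Since $\kappa^*-y_0=r+\ln Z$, Lemma 3.1 and (1) give, for every code $\rho$,

$$\begin{aligned}
\mathrm R(\kappa^*)&=\ln Z+\max_{P\in\mathcal P}\langle r,P\rangle=\ln Z,\\
\mathrm R(\rho)&\ge\langle\rho-y_0,Q\rangle=\ln Z+\langle\rho-\kappa^*,Q\rangle=\ln Z+\mathrm D(Q\|\rho).
\end{aligned} \tag{6}$$

The last term is positive unless $\rho=\kappa^*$. This proves the first assertion.

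By (3), $a\in\sigma(\kappa^*)$ means that $Q(a)>Q(a^+)$, that is, $a=\top$ or $y^*(a)<y^*(a^+)$. These nodes, $\top$ and the lower ends of the cut edges, are exactly the greatest nodes of the components.

It remains to treat a minimal node $a\ne\top$. The indicator of $\{a\}$ is antitone, so (1) gives $y^*(a)\le y_0(a)=0$. For every node $b$ we have $\sum_{c\in b^-}N(c)=N(b)-1$, and therefore

$$y_0(b)\ge N(b)\ln N(b)-\big(N(b)-1\big)\ln N(b)=\ln N(b). \tag{7}$$

Applying (2) to the indicator of $L=\{y^*\le0\}$, we obtain

$$\sum_{b\in L}\ln N(b)\le\sum_{b\in L}y_0(b)=\sum_{b\in L}y^*(b)\le0 .$$

Hence $N=1$ on $L$, so $a^+\notin L$. Thus $y^*(a)\le0<y^*(a^+)$, and $a\in\sigma(\kappa^*)$. ∎

## V. Computational aspects

By Theorem 4.1, any algorithm for isotone regression on co-trees, such as the pooling algorithm in [5, Section V], computes the universal code. Two cases can be done by hand.

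For the chain $1<\dots<n$, the prior is $y_0(k)=k\ln k-(k-1)\ln(k-1)$, with $0\ln0=0$. It is increasing because $x\ln x$ is convex, so $y^*=y_0$. We recover Ryabko's solution [1], in which $Q(k)$ is proportional to $(k-1)^{k-1}/k^k$, with $0^0=1$.

Next take four nodes $a,b,c,\top$ with $a^+=b^+=c$ and $c^+=\top$. In this order, $y_0=(0,0,\ln27,\ln\frac{256}{27})$. The nearest function with $y(c)\le y(\top)$ is $(0,0,\ln16,\ln16)$. It is isotone, so it equals $y^*$. Consequently $Q=\frac1{34}(16,16,1,1)$, the minimax redundancy is $\ln\frac{17}{8}$, and the spectrum is $\{a,b,\top\}$.

## VI. Conclusions

Once Lemma 3.1 has made the objective linear in $P$, the two halves of the minimax problem become the two first-order conditions for least squares. Inequality (1) says that no source makes the redundancy of $\kappa^*$ exceed $\ln Z$. Equality (2) shows that every other code does worse.

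Compared with [5], the perturbation argument is applied to whole functions rather than to one component at a time. The two lines (6) then replace both the Kuhn–Tucker criterion [5, Theorem 3.1] and its two-case verification [5, (13)–(15)]. Components and spectrum play no part in identifying the code, and they are read off afterwards.
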